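# THE METHOD OF TANGENT HYPERBOLAS UNDER A CENTER-LIPSCHITZ CONDITION IN HILBERT AND $L^q$ SPACES

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the method of tangent hyperbolas (Halley's method) when the second derivative is only center-Lipschitz at the starting point. Let $d$ bound the initial residual, let $\beta$ be the Kantorovich threshold for the existence of a solution, and let $\varepsilon\in(0,1]$ measure the relative variation of the second derivative. In real $L^q$, $1<q<\infty$, $q\ne2$, the best possible condition $d\le\beta$ implies convergence, provided $\varepsilon$ is below a constant depending on $q$. In Hilbert spaces of dimension at least two, a positive relative margin below $\beta$ is necessary. The optimal margin lies between $e^{-C_1/\varepsilon}$ and $e^{-c_1/\varepsilon}$, with absolute constants $c_1,C_1>0$. In every Banach space the margin $\varepsilon/10$ suffices.

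**AMS (MOS) Subject Classification:** 65J15, 47J25, 46B20.

**Key Words and Phrases:** method of tangent hyperbolas, center-Lipschitz condition, semilocal convergence, Hilbert space, $L^q$ space.

## 1. Introduction

Let $F$ be a twice Fréchet-differentiable operator from a convex subset $\mathcal D$ of a Banach space $E$ into $E$. We seek a solution $x^*$ of
$$F(x)=0.\tag{1}$$
Put $n(x)=-F'(x)^{-1}F(x)$ and $A(x)=F'(x)+\frac12F''(x)(n(x),\cdot)$. The method of tangent hyperbolas is
$$x_{k+1}=x_k^+,\qquad x^+=x-A(x)^{-1}F(x).\tag{2}$$

Given $a>0$, $b,d\ge0$ and $c\in[0,1)$, let
$$g(t)=\tfrac12bt^2+\tfrac16at^3,\qquad p(t)=d-(1-c)t+g(t),$$
$$\alpha=\frac{2(1-c)}{b+\sqrt{b^2+2a(1-c)}},\qquad\beta=(1-c)\alpha-g(\alpha),\qquad\varepsilon=\frac{a\alpha}{b+a\alpha}.$$
The polynomial $p$ has nonnegative zeros $r_1\le\alpha\le r_2$ exactly when $d\le\beta$. Write $U(x,r)$ and $\bar U(x,r)$ for open and closed balls. Our standing hypothesis is:

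**(H)** $\bar U(x_0,\alpha)\subset\mathcal D$, and for some invertible bounded linear $\Gamma$ the operator $G=\Gamma F$ satisfies, on this ball,
$$\|G'(x_0)-I\|\le c,\quad\|G(x_0)\|\le d,\quad\|G''(x_0)\|\le b,\quad\|G''(x)-G''(x_0)\|\le a\|x-x_0\|.$$

The usual choice is $\Gamma=F'(x_0)^{-1}$, $c=0$. Then $\varepsilon\sim a/b^2$ as $a/b^2\to0$.

Gutiérrez [7] proved that Newton's method converges under this center condition when $d\le\beta$. For (2), the condition $d<\beta$ suffices if $G''$ is Lipschitz with constant $a$ on the whole ball (Han and Wang [8]; Ling and Xu [12] treat general majorants). Argyros [1] used the center condition together with two auxiliary conditions on $A(x)$. Further sufficient conditions in Banach space under the center condition appear in [15], [13], [2], and under other weak hypotheses in [5]. To our knowledge, none of these works uses the geometry of $E$ or determines how close to $\beta$ the residual may be.

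We prove that, under (H) alone, (2) converges in each of the following cases (Theorem 2):

- $E$ is a real $L^q$ space, $1<q<\infty$, $q\ne2$, $\varepsilon\le\varepsilon_0(q)$, and $d\le\beta$;
- $E$ is a Hilbert space and $d\le(1-e^{-c_1/\varepsilon})\beta$;
- $E$ is any Banach space and $d\le(1-\varepsilon/10)\beta$.

The first bound on $d$ is exact. The second is optimal up to the constant $c_1$, as a counterexample in the Euclidean plane shows (Theorem 3). By the same example, no criterion in terms of $a,b,d$ that is valid in all Banach spaces can contain the first case. Theorem 4 removes one auxiliary condition from the convergence assertion of [1], and also the other when $c\ge1/10$.

Two ingredients have earlier sources. The sets $\mathcal K(t)$ below come from the form of Kantorovich's majorant principle [11] given by Ferreira and Svaiter [6]. Our treatment of $F''$ as an almost unital product follows ideas from the theory of normed algebras with a smooth unit (Ingelstam [10], Rodríguez-Palacios [14]).

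## 2. Convergence Analysis

For comparison, we recall the convergence assertion of [1, Theorem 2].

**Theorem 1.** *Let $d\le\beta$, and let (H) hold with $\Gamma=A(x_0)^{-1}$ on a ball $\bar U(x_0,R)\subset\mathcal D$, $R\ge r_2$. Assume also:*

*(C1) $\|\Gamma(F'(x)-A(x))\|\le c$ on that ball;*

*(C2) $\|\Gamma A(x)-I\|\le f(\|x-x_0\|)+1<1$ on $\bar U(x_0,r_1)$, for some continuous increasing nonvanishing $f\le p'$.*

*Then (2) converges to a solution of (1) in $\bar U(x_0,r_1)$, which is unique there and in $U(x_0,r_2)$.*

**Example 1.** Let $E=\mathbf R$, $x_0=0$ and $F(x)=x-0.497-x^2/2-\varphi(x)$, where $\varphi(0)=\varphi'(0)=0$ and $\varphi''(x)=\frac{x}{100}\sin\frac1x$. Since $F''$ is not Lipschitz near $0$, [8] and [12] do not apply. Condition (C1) at $0$ forces $(1-c)A(0)\le0.503$. Then $d\le\beta\le(1-c)^2/(2b)$ would give $0.994\le0.503^2$, so Theorem 1 does not apply either. We return to this example in Remark 3.

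Assume from now on that (H) holds and $d\le\beta$. Replacing $F$ by $G$ does not change (2), so we take $\Gamma=I$. Put
$$B=F''(x_0),\qquad P=p+\beta-d,\qquad m=-p',\qquad\ell=p'',$$
$$\mathcal K(t)=\{z:\|z-x_0\|\le t,\ \|F(z)\|\le P(t)\}.$$
Thus $P(\alpha)=m(\alpha)=0$. Since $F''$ is bounded, Taylor's formula with integral remainder holds along segments. The first lemma is classical.

**Lemma 1.** *Let $0\le t<\alpha$.*

*(i) If $\|x-x_0\|\le t$, then $\|F'(x)^{-1}\|\le1/m(t)$.*

*(ii) Equation (1) has exactly one solution $x^*$ in $\bar U(x_0,\alpha)$, and $\|x^*-x_0\|\le r_1$. It is unique in $U(x_0,r_2)$ if (H) extends to that ball.*

*(iii) $\mathcal K(t)$ is nonempty, and $\|x^*-z\|\le\alpha-t$ for all $z\in\mathcal K(t)$.*

*Proof.* We have $\|I-F'(x)\|\le1-m(\|x-x_0\|)$, which gives (i). Integrating this bound shows that $z\in\mathcal K(t)$ implies $z-\theta F(z)\in\mathcal K(t+\theta P(t))$ for $0\le\theta\le1$. Starting from $x_0\in\mathcal K(0)$, we reach every level $t<\alpha$. Iteration with $\theta=1$ from $z\in\mathcal K(t)$ converges to a zero within distance $\alpha-t$ of $z$.

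Let $z_k\in\mathcal K(t_k)$ be these iterates from $x_0$, and let $x\in\bar U(x_0,\alpha)$ be any zero. By induction,
$$\|x-z_{k+1}\|\le\int_{t_k}^\alpha(1-m)=\alpha-t_{k+1}\to0,$$
so the zero is unique. Finally, Taylor's formula at $x_0$ gives $p(\|x-x_0\|)\ge0$ for every zero $x$. ∎

We say that *the method converges* if all $x_k$ are defined, lie in $U(x_0,\alpha)$, and tend to $x^*$. With $y=x^*-x$, $y^N=y-n(x)$ and $y^+=x^*-x^+$, Taylor's formula gives
$$F'(x)y^N=-\mathcal R,\qquad A(x)y^+=-\mathcal R+\tfrac12F''(x)(y-y^N,y),\tag{3}$$
where $\mathcal R=\int_0^1(1-\tau)F''(x+\tau y)(y,y)\,d\tau$.

**Lemma 2.** *Let $\|x-x_0\|\le t<\alpha$ and $\|F(x)\|\le r\le P(t)$. Put $N=r/m(t)$ and $S=N/\big(1-\frac{\ell(t)N}{2m(t)}\big)$. Then $x^+$ is defined, and*
$$\|x^+-x\|\le S\le\tfrac89(\alpha-t),\qquad\|F(x^+)\|\le r+P(t+S)-P(t)+atNS.\tag{4}$$
*Let $\kappa=3\varepsilon/(8+7\varepsilon)$. If $\|F(x)\|\le P(t)-\kappa\ell(\alpha)(\alpha-t)^2$, then the iterates from $x$ stay in $U(x_0,\alpha)$ and tend to $x^*$.*

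*Proof.* We use only Lemma 1(i) and the bounds on $F''$, so we may rescale $x$ and $F$ to have $\alpha=\ell(\alpha)=1$. With $h=1-t$ and $u=\varepsilon h$,
$$a=\varepsilon,\quad b=1-\varepsilon,\quad P=h^2(\tfrac12-\tfrac u6),\quad m=h(1-\tfrac u2),\quad\ell=1-u.$$
Write $r=h^2(\chi-u/6)$ with $\chi\le\frac12$. Then $N\le2h/3$ and $\ell N/m\le\chi$. Hence $A(x)$ is invertible and $S\le N/(1-\chi/2)\le8h/9$. The step $s=x^+-x$ satisfies $\|s\|\le S$ and $\|s-n\|\le S-N$. Moreover,
$$F(x^+)=\tfrac12B(s-n,s)-\tfrac12(F''(x)-B)(n,s)+\int_0^1(1-\tau)(F''(x+\tau s)-B)(s,s)\,d\tau.\tag{5}$$
Its norm is at most $\frac b2(S-N)S+\frac{at}2(N+S)S+\frac a6S^3$, which equals the bound in (4).

Now take $\chi=\frac12-\kappa$ and put $X=\varepsilon+\kappa/(1-\chi/2)\le2$. Then
$$\varepsilon tN+\kappa S\le N(X-u)\le\chi h\,\frac{X-u}{1-u/2}\le\chi hX\le2\kappa h.$$
The last inequality reduces to $(8+\varepsilon)(24+27\varepsilon)\le24(8+13\varepsilon)$. By (4), $\|F(x^+)\|\le P(t+S)-\kappa(h-S)^2$, so the hypothesis holds for $x^+$ at level $t+S$. The successive numbers $S$ have sum at most $h$, and the residuals are at most $mS$. The iterates therefore converge to a zero, which is $x^*$. ∎

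For Lemmas 3–6 we replace $F$ by $x\mapsto\alpha^{-1}F'(x_0)^{-1}F(x_0+\alpha x)$. The bounds $a,b,d$ are divided by $1-c$ and rescaled, while $\varepsilon$ and $d/\beta$ are unchanged. We now have
$$x_0=0,\quad F'(0)=I,\quad c=0,\quad\alpha=1,\quad b=1-a/2,\quad a\le2\varepsilon,\quad\beta\ge\tfrac12.$$
For $t=1-h$, we have $m=h(1+O(\varepsilon))$ and $P=\frac12h^2(1+O(\varepsilon))$. Here $O(\cdot)$ denotes a scalar, vector or operator whose norm is bounded by a constant times the argument. The constants are absolute, except for a dependence on $q$ when $E=L^q$.

Put $\eta=1-\|x^*\|$. Since $p(\|x^*\|)\ge0$,
$$\eta^2\ge P(1-\eta)\ge\beta-d.\tag{6}$$
Call $x$ *$(h,\rho)$-close* if $\|x-z\|\le\rho h$ for some $z\in\mathcal K(1-h)$.

**Lemma 3.** *There is an absolute constant $C_0$ with the following property. If $\rho$ and $\varepsilon$ are sufficiently small and $x$ is $(h,\rho)$-close, then $x^+$ is defined and is $(h^+,\rho+C_0(\rho^2+\varepsilon))$-close for some $h^+\in[h/4,h/2]$.*

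*Proof.* Let $z\in\mathcal K(t)$, $t=1-h$, $w=x-z$ and $\|w\|\le\rho h$. Define $u$ and $\sigma$ by
$$u=n(z),\qquad F'(z)\sigma+\tfrac12B(u,\sigma)=-F(z).$$
Put $\nu=P/m$ and $S=\nu/(1-b\nu/(2m))$. Then $\|u\|\le\nu$, $\|\sigma\|\le S$ and $\|\sigma-u\|\le S-\nu$, where $\nu=(\frac12+O(\varepsilon))h$ and $S=(\frac23+O(\varepsilon))h$. As in (5), but without the middle term,
$$\|F(z+\sigma)\|\le\tfrac b2(S-\nu)S+\tfrac{at}2S^2+\tfrac a6S^3=P(t+S).$$
So $z+\sigma\in\mathcal K(1-h^+)$, with $h^+=h-S=(\frac13+O(\varepsilon))h$.

For every $\xi$,
$$F(x)+F'(x)(\xi-x)=F(z)+F'(z)(\xi-z)+\int_0^1F''(z+\tau w)(w,\xi-z-\tau w)\,d\tau.\tag{7}$$
Write $x+n(x)=z+u+v$. Taking $\xi=z+u$ and using Lemma 1(i), we get $\|v\|\le(\rho/2+O(\rho^2+\varepsilon))h$. Hence
$$A(x)=F'(z)+\tfrac12B(u,\cdot)+O((\rho+\varepsilon)h)$$
is invertible, and $w^+=x^+-z-\sigma$ is $O(h)$.

Insert (7), with $\xi=x^+$, into the equation defining $x^+$. The terms $B(w,w)$ cancel, leaving
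$$F'(z)w^++\tfrac12\big[B(u,w^+)+B(v,\sigma+w^+)+B(w,\sigma-u+w^+-v)\big]=O(\varepsilon h^2).$$
Consequently,
$$\big(\tfrac34-O(\rho+\varepsilon)\big)h\|w^+\|\le\tfrac12\big(\tfrac\rho2\cdot\tfrac23+\tfrac\rho6\big)h^2+O(\rho^2+\varepsilon)h^2.$$
This gives $\|w^+\|\le(\rho+O(\rho^2+\varepsilon))h^+$. ∎

**Lemma 4.** *If $\varepsilon$ is sufficiently small, $\eta>0$ and $\|x-x^*\|\le\eta/10$, then the iterates from $x$ stay in $U(0,1)$ and tend to $x^*$.*

*Proof.* We have $\|x\|\le1-0.9\eta$, so $\|F'(x)^{-1}\|\le1.2/\eta$. By (3), $\|y^N\|\le0.7\|y\|^2/\eta$. Hence $\|A(x)^{-1}\|\le2/\eta$, and (3) gives
$$\|y^+\|\le\|y\|^3/\eta^2+O(\varepsilon\|y\|^2/\eta)\le\|y\|/2.\qquad∎$$

Now let $E$ be a real Hilbert space, with $\bar q=2$, or a real $L^q$ space, with $\bar q=\max\{q,2\}$. Suppose $x^*\ne0$, let $e=x^*/\|x^*\|$, and let $e^*$ be the norming functional of $e$. Uniform convexity of power type $\bar q$ [9] gives
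$$\|v\|\le1,\quad e^*(v)\ge1-\delta\quad\Longrightarrow\quad\|v-e\|=O(\delta^{1/\bar q}).\tag{8}$$

Define a commutative product of norm at most one by $u\cdot v=-B(u,v)/b$. Write $[u]$ for the operator $v\mapsto u\cdot v$, and put $\Lambda=F'(x^*)$. Integrating $F''$ along $[0,x^*]$ gives
$$I-\Lambda=b(1-\eta)[e]+\Theta,\qquad\|\Theta\|\le1-b.\tag{9}$$
In particular $\|I-\Lambda\|\le1$ and $[e]=I-\Lambda+O(\varepsilon+\eta)$. By the Neumann series, the commuting operators
$$J=(I+\Lambda/h)^{-1},\qquad H=(I+4\Lambda/(3h))^{-1}$$
have norm at most one for every $h>0$. Also $J\Lambda$ and $H\Lambda$ are $O(h)$. Set
$$\mu=1/(8\bar q),\qquad\vartheta=\vartheta(h)=\varepsilon+h^\mu+(\eta/h)^\mu.$$

**Lemma 5.** *Let $0<h\le1$ and $\eta\le h$. Every $z\in\mathcal K(1-h)$ satisfies*
$$x^*-z=h\big(e+O((\eta/h)^{1/\bar q})\big).$$
*Moreover, $\Lambda e=O(\eta^{1/(2\bar q)})$, and $Je-e$ and $He-e$ are $O((\eta/h)^{1/(2\bar q)})$.*

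*Proof.* The vector $v_h=(x^*-z)/h$ has norm at most one, and $e^*(v_h)\ge1-\eta/h$. So (8) proves the first claim. Expanding $F(z)=O(h^2)$ about $x^*$ gives $\Lambda v_h=O(h)$.

Apply these two facts at another level $h'$. They give
$$\Lambda e=O\big(h'+(\eta/h')^{1/\bar q}\big),\qquad(I-J)e=O\big(h'/h+(\eta/h')^{1/\bar q}\big),$$
since $I-J=J\Lambda/h$. The same holds for $H$. Choose $h'=\sqrt\eta$ and $h'=\sqrt{\eta h}$ respectively, or let $h'\to0$ if $\eta=0$. ∎

**Lemma 6.** *Let $x=x^*-h(e+W)$, where $h>0$, $e^*(W)=0$ and $\rho=\|W\|$. If $\rho+\vartheta$ is sufficiently small, then $x\in U(0,1)$ and $x^+$ is defined. Moreover, $x^+=x^*-h^+(e+W^+)$, where*
$$e^*(W^+)=0,\quad h/4\le h^+\le h/2,\quad W^+=O(\rho+\vartheta),\quad\Lambda W^+=O(h^{1/(2\bar q)}).$$
*If $E$ is a Hilbert space and $x$ itself was produced by such a step, then*
$$\|W^+\|\le\rho+O(\vartheta).\tag{10}$$

*Proof.* First, $\|x\|\le1-\eta-h+\rho h<1$. Write $Y=e+W$, $y^N=hY^N$ and $y^+=hY^+/3$. We use repeatedly that $J[e]=J+O(\vartheta)$, $H[e]=H+O(\vartheta)$, $Je=e+O(\vartheta)$ and $He=e+O(\vartheta)$.

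Since $F'(x)/h=\Lambda/h+[Y]+O(\varepsilon)$, we have $JF'(x)/h=I+J[W]+O(\vartheta)$. The first equation in (3) then gives
$$Y^N=\tfrac12(Y-V)+O(\vartheta),\qquad V=(I+J[W])^{-1}(I-J)W=O(\rho).$$
Next,
$$A(x)/h=\Lambda/h+\tfrac12[Y+Y^N]+O(\varepsilon),\qquad(A(x)/h)Y^+=\tfrac32Y\cdot Y^N+O(\varepsilon).\tag{11}$$
Thus $\frac43HA(x)/h=\mathcal T+O(\vartheta)$, where $\mathcal T=I+H[W-V/3]=I+O(\rho)$. In particular $A(x)$ is invertible, and
$$\mathcal TY^+=H(Y+W\cdot Y-V-W\cdot V)+O(\vartheta).$$
Subtracting this from $\mathcal TY$, we find that $Z=Y-Y^+$ satisfies
$$\mathcal TZ=(I-H)W+\tfrac23H(V+W\cdot V)+O(\vartheta).\tag{12}$$
Hence $Y^+=e+O(\rho+\vartheta)$, and (11) gives $\Lambda Y^+=O(h)$. The first assertions follow from Lemma 5, with $h^+=he^*(Y^+)/3$ and $W^+=Y^+/e^*(Y^+)-e$.

Now let $E$ be a Hilbert space and $\Lambda W=O(h^{1/4})$. Put
$$V_0=(I-J)W,\qquad Z_0=(I-H)W+\tfrac23HV_0=(I+H)V_0,$$
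$$W_0=W-Z_0=\tfrac13H(I+2J)W,\qquad\Delta=\rho^2-\|W_0\|^2.$$

*Step 1: the inner products are controlled by $\Delta$.* Since $\|I-\Lambda\|\le1$, we have $\langle JW,V_0\rangle=\langle JW,\Lambda JW\rangle/h\ge0$. Therefore
$$\|V_0\|^2\le\langle W,V_0\rangle\le\rho^2-\|JW\|^2\le\tfrac32\Delta.$$
The last inequality uses $\|W_0\|^2\le\frac13(\rho^2+2\|JW\|^2)$. Also $\|Z_0\|\le2\|V_0\|$ and $2\langle W,Z_0\rangle=\Delta+\|Z_0\|^2$. Hence
$$\langle W,V_0\rangle,\quad\langle W,Z_0\rangle,\quad\langle V_0,Z_0\rangle\quad\text{are all }O(\Delta).$$

*Step 2: the products are almost parallel to $e$.* Let $u=O(1)$ and $\Lambda u=O(h^{1/4})$. Pairing (9) with $u$ gives $\langle e\cdot u,u\rangle\ge\|u\|^2-O(h^{1/4})$. Hence $e\cdot u=u+O(h^{1/8})$. This applies also to $u=e$.

If in addition $u\perp e$, then
$$(\|u\|e\pm u)\cdot(\|u\|e\pm u)=\|u\|^2e+u\cdot u\pm2\|u\|u+O(h^{1/8}),$$
and both left sides have norm at most $2\|u\|^2$. The parallelogram law gives $u\cdot u=-\|u\|^2e+O(h^{1/16})$. By polarization,
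$$u\cdot v=-\langle u,v\rangle e+O(\vartheta)\tag{13}$$
for any two such vectors.

The adjoint of $J$ satisfies $\|J^*e-e\|^2\le2\|Je-e\|$, and the same holds for $H$. So the components of $V_0$ and $Z_0$ along $e$ are $O(\vartheta)$. Since $\Lambda$ commutes with $J$ and $H$, (13) holds for $u,v\in\{W,V_0,Z_0\}$.

*Step 3: conclusion.* Call a vector *admissible* if it has the form $O(\Delta)e+O(\rho\Delta+\vartheta)$. Such vectors are preserved by $J$, by $H$, and by operators $I+O(\rho)$. By Steps 1 and 2, the products $W\cdot V_0$, $W\cdot Z_0$ and $V_0\cdot Z_0$ are admissible. Hence so is
$$V-V_0=-(I+J[W])^{-1}J(W\cdot V_0).$$
From (12),
$$\mathcal T(Z-Z_0)=\tfrac23H(V-V_0+W\cdot V)-H(W\cdot Z_0)+\tfrac13H(V\cdot Z_0)+O(\vartheta),$$
so $Z-Z_0$ is admissible too. Therefore
$$Y^+=(1+O(\Delta))e+W_0+O(\rho\Delta+\vartheta),\qquad\langle W_0,e\rangle=O(\vartheta).$$
For $\rho>0$ we have $\|W_0\|\le\rho-\Delta/(2\rho)$, and so
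$$\|W^+\|\le\rho-\frac{\Delta}{2\rho}+O(\rho\Delta+\vartheta).$$
For small $\rho$ the negative term absorbs $O(\rho\Delta)$, which proves (10). If $\rho=0$, then (10) is already contained in the first assertions. ∎

The next lemma shows that in $L^q$, $q\ne2$, the transversal component $W$ cannot persist.

**Lemma 7.** *Let $1<q<\infty$, $q\ne2$, and $\delta>0$. There is $\tau=\tau(q,\delta)>0$ with the following property. Let a real $L^q$ space carry a commutative bilinear product of norm at most one. Let $e$ be a unit vector with norming functional $e^*$. If*
$$\|w\|\le1,\quad e^*(w)=0,\quad\|e\cdot e-e\|\le\tau,\quad\|e\cdot w-w\|\le\tau,$$
*then $\|w\|\le\delta$.*

*Proof.* We use two known facts about real $L^q$ spaces. An ultraproduct of such spaces is an $L^q$ space [4]. The range of a norm-one projection on such a space is isometric to an $L^q$ space [3].

If the lemma fails, take an ultraproduct of counterexamples with $\tau\to0$. We obtain an $L^q$ space with such a product, in which $e\cdot e=e$, $e\cdot w=w\ne0$ and $e^*(w)=0$. The mean ergodic theorem gives a norm-one projection $\Pi$ onto $\mathcal N=\{f:e\cdot f=f\}$. Identify $\mathcal N$ with an $L^q$ space, and put $Tf=\Pi(w\cdot f)$ for $f\in\mathcal N$.

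By smoothness of the norm,
$$\|f+sTf\|\le\|e+sw\|\,\|f\|=(1+o(s))\|f\|\qquad(s\to0).$$
Hence $\int j(f)\,Tf=0$ for all $f\in\mathcal N$, where $j(f)=|f|^{q-1}\operatorname{sgn}f$. Apply this to $f_1+sf_2$, with $f_1,f_2$ disjointly supported and $s>0$:
$$s\int j(f_1)\,Tf_2+s^{q-1}\int j(f_2)\,Tf_1=0.$$
Since $q\ne2$, both integrals vanish.

Splitting $e=1_\Omega e+1_{\Omega^c}e$, we get $\int_\Omega j(e)\,Te=0$ for every measurable $\Omega$. So $Te=0$ on the support of $e$. Taking $f_2=e$ shows that $Te=0$ off that support as well. But $Te=w\ne0$, a contradiction. ∎

We come to the main result.

**Theorem 2.** *There are an absolute constant $c_1>0$, and constants $\varepsilon_0(q)>0$ depending only on $q$, such that under (H) the method converges in each of the following cases:*

*(i) $E$ is a real $L^q$ space, $1<q<\infty$, $q\ne2$, $\varepsilon\le\varepsilon_0(q)$, and $d\le\beta$;*

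*(ii) $E$ is a Hilbert space and $d\le(1-e^{-c_1/\varepsilon})\beta$;*

*(iii) $E$ is any Banach space and $d\le(1-\varepsilon/10)\beta$.*

*The limit is located and unique as in Lemma 1(ii). If $d<\beta$, the convergence is at least quadratic.*

*Proof.* The last statement follows from (3), because $F'(x^*)$ is invertible when $d<\beta$.

*Case (iii).* Enlarge $d$ to $(1-\varepsilon/10)\beta$ and use the scaling of Lemma 2, in which $\beta=(3-\varepsilon)/6$. By (4) with $t=0$, we have $\|x_1-x_0\|\le t_1<1$ and $\|F(x_1)\|\le P(t_1)-\varepsilon\beta/10$, where
$$\frac1{t_1}=\frac{30(2-\varepsilon)}{(10-\varepsilon)(3-\varepsilon)}-\frac{1-\varepsilon}{2-\varepsilon}\le\frac32+\frac\varepsilon6.$$
This inequality is equivalent to $17\varepsilon+\varepsilon^3\le18$. Thus
$$(1-t_1)^2\le\Big(\frac{3+\varepsilon}{9+\varepsilon}\Big)^2\le\frac{4+\varepsilon}{30}\le\frac{(3-\varepsilon)(8+7\varepsilon)}{180}=\frac{\varepsilon\beta}{10\kappa}.$$
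Lemma 2 therefore applies to $x_1$.

*Cases (i) and (ii).* We regard complex Hilbert spaces as real ones. Choose, in this order, a large $M$, a small $h_0\le1/M$, and a small $\varepsilon_1\le M^{-2\mu}$. The $O$-constants do not depend on these choices.

Put $\varepsilon_0(q)=\varepsilon_1$ in case (i), and $c_1=\min\{2\varepsilon_1,M^{-\mu}\}$ in case (ii). If $\varepsilon>\varepsilon_1$ in case (ii), then $e^{-c_1/\varepsilon}\ge e^{-2}>\varepsilon/10$, and (iii) applies. So assume $\varepsilon\le\varepsilon_1$.

*Opening phase.* The point $x_0$ is $(1,0)$-close. If $\varepsilon_1$ is small enough, Lemma 3 can be iterated with $\rho\le M^{-\mu}$ until $h\le h_0/(20M^2)$. If $\eta\ge h_0/M^2$, the resulting iterate is within $2h\le\eta/10$ of $x^*$, and Lemma 4 finishes the proof.

Otherwise, stop earlier, at some $h\in[h_0/4,h_0]$. Then $\eta/h\le4/M^2$. By Lemma 5, this iterate has the form required in Lemma 6, with $\|W\|=O(M^{-\mu})$ and a new value of $h$ satisfying $M\eta\le h\le2h_0$.

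*Middle phase.* Apply Lemma 6 as long as $h\ge M\eta$. At each such step $\vartheta=O(M^{-\mu})$. We claim that $\|W\|=O(M^{-\mu})$ throughout. For large $M$, this also keeps the lemma applicable.

In case (i), Lemmas 5 and 6 and (9) show that $e\cdot e-e$ and $e\cdot W^+-W^+$ are $O(\varepsilon+h_0^{1/(2\bar q)})$. Choose $h_0$ and $\varepsilon_1$ so that these norms are at most $\tau(q,M^{-\mu})$. Lemma 7 then gives $\|W^+\|\le M^{-\mu}$ at every step.

In case (ii), (6) gives $\eta^2\ge\frac12e^{-c_1/\varepsilon}$. So there are at most $\log_2(1/\eta)\le1+c_1/\varepsilon$ steps. Since $h$ decreases geometrically, the sum of $\vartheta$ over these steps is $O(M^{-\mu}+c_1+\varepsilon)=O(M^{-\mu})$. The first step preserves the order of $\|W\|$, and (10) applies to all later steps. This proves the claim.

If $\eta=0$, the middle phase never ends. Then $h\to0$, and the iterates tend to $x^*$.

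*Final phase.* If $\eta>0$, the middle phase ends with $M\eta/4\le h<M\eta$. By Lemma 5, the iterate is $(h,O(M^{-\mu}))$-close. After $O(\log M)$ applications of Lemma 3 we have $h\le\eta/20$. During these steps $\rho$ increases by only $O(M^{-2\mu}\log M)$, so it remains $O(M^{-\mu})$ when $M$ is large. The last iterate is within $\eta/10$ of $x^*$, and Lemma 4 applies. ∎

The margin in (ii) cannot be removed, and its order is correct.

**Theorem 3.** *There is an absolute constant $C_1$ with the following property. For all $a>0$ and $b\ge0$ there is a $C^\infty$ map $F$ of the Euclidean plane which satisfies the bounds in (H) on the whole plane, with $x_0=0$, $\Gamma=I$, $c=0$ and*
$$d\le(1-e^{-C_1/\varepsilon})\beta,$$
*and for which $F'(x_N)=0$ at some iterate $x_N$.*

*Proof.* Identify the plane with $\mathbf C$ and use the scaling of Lemma 2, so that $b=1-\varepsilon$. With $\zeta=1-z$ and a small $\gamma>0$, put
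$$p(z)=\tfrac12(\zeta^2-\gamma^2)-\tfrac16\varepsilon\zeta^3,\qquad m=-p'(z)=\zeta-\tfrac12\varepsilon\zeta^2.$$
The map $p/p'(0)$ satisfies (H) with $d\le(1-\gamma^2)\beta$. We will alter its second derivative near finitely many points.

Suppose $p''(z)$ is replaced by $b+\omega$ at a point $z$. Then (2) takes $\zeta$ to $\zeta'$ when
$$\omega=\frac{2m^2}p-\frac{2m}{\zeta-\zeta'}-b.\tag{14}$$
Let $\delta$ be a small absolute constant. If $|\zeta|\le\delta$, $|\zeta^2-\gamma^2|\ge|\zeta|^2/2$ and $|\zeta'|\le\frac34|\zeta|$, then
$$\omega=\frac{4\zeta^2}{\zeta^2-\gamma^2}-\frac2{1-\zeta'/\zeta}-b+O(\delta\varepsilon).\tag{15}$$
We construct an orbit from $\zeta=1$ to $\zeta=0$ in three pieces, beginning with the last.

*Last piece.* Put
$$\lambda=\frac{2-b}{4-b}\in[\tfrac13,\tfrac12],\qquad y_0=\sqrt{\frac{2+b}{2-b}},\qquad\Phi(y)=y\,\frac{(2-b)y^2-2-b}{(4-b)y^2-b}.$$
Then $\Phi(y_0)=0$, $0\le\Phi(y)\le y/2$ for $y\ge y_0$, and $\Phi(y)\ge y/5$ for $y\ge3$. So there are $y_{j+1}\in[2y_j,5y_j]$ with $\Phi(y_{j+1})=y_j$. Stop at the first $j$ with $y_j\ge(\delta\varepsilon)^{-1/2}$, and set
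$$n=\lceil4/(\delta\varepsilon)\rceil,\qquad\gamma=\delta\lambda^n/y_j.$$
Then $\gamma\le\delta/2$ and $\gamma^2\ge e^{-C_1/\varepsilon}$. Along the sequence $i\gamma y_j,\dots,i\gamma y_0,0$, the explicit terms in (15) cancel. Hence $\omega=O(\delta\varepsilon)$ there.

*First piece.* Start from $\zeta=1$ with $\omega=0$. While $\zeta\ge2\gamma$, the Newton step $p/m$ lies in $[\zeta/5,2\zeta/3]$, and $bp/(2m^2)\le\frac14$. So $\zeta/9\le\zeta'\le4\zeta/5$, and we reach a real $\zeta_*\in[\delta/9,\delta]$.

*Middle piece.* Multiply $\zeta_*$ successively $n$ times by $\lambda e^\xi$, where $n\xi=\log(\delta/\zeta_*)+i\pi/2$. We arrive at $i\gamma y_j$. Here $|\xi|\le\delta\varepsilon$, $\gamma^2/|\zeta|^2\le\delta\varepsilon$ and $2/(1-\lambda)=4-b$. So (15) again gives $\omega=O(\delta\varepsilon)$.

For small $\delta$ we obtain distinct points $z_0=0,z_1,\dots,z_N=1$, with $\omega_0=0$ and $|\omega_k|<\varepsilon|z_k|$ for $0<k<N$.

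Next, decrease the cubic coefficient of $p$, as a polynomial in $z$, from $\varepsilon/6$ to a nearby $a'/6$. Move $z_N$ to the new critical point near $1$, and recompute the $\omega_k$ from (14). The first step is unchanged, so still $\omega_0=0$. By continuity, $|\omega_k|\le a'|z_k|$.

It remains to realize these second derivatives, which we do with the standard logarithmic cutoff. Let $\psi:\mathbf R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. For $0<k<N$, add to $p$ the function
$$\tfrac12(\omega_k-a'z_k)(z-z_k)^2\,\psi\big(\theta\log(|z-z_k|/r)\big).$$
It is smooth and supported in the disc of radius $r$ about $z_k$. It preserves the value and first derivative at $z_k$, and changes the second derivative there to multiplication by $b+\omega_k$.

On that disc, the new second derivative differs from multiplication by $b$ by multiplication by $(1-\psi)a'z_k+\psi\omega_k$, up to an error $O(r+\theta)$. For small $r$ and $\theta$, the discs are disjoint, avoid $z_0$ and $z_N$, and this difference has norm at most $\varepsilon|z|$. Dividing by $p'(0)$ gives the required $F$. ∎

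We now return to the setting of Theorem 1, in an arbitrary Banach space.

**Theorem 4.** *Let (H) hold with $\Gamma=A(x_0)^{-1}$, and let $d\le\beta$. If $c\ge1/10$, or if (C1) holds on $U(x_0,\alpha)$, then the method converges. In particular, (C2) is never needed for convergence.*

*Proof.* We may assume $A(x_0)=I$, $\alpha=1$ and $d=\beta$. Put $\sigma=b/(1-c)$, $c_0=\|F'(x_0)-I\|\le c$ and $K=bd/2$. Then
$$a=2(1-c)(1-\sigma),\qquad d=\tfrac16(1-c)(4-\sigma),\qquad K=\tfrac1{12}(1-c)^2\sigma(4-\sigma).$$
We have $I-F'(x_0)=\frac12B(n(x_0),\cdot)$ and $\|n(x_0)\|\le d/(1-c_0)$. Hence $c_0(1-c_0)\le K\le(1-c_0)^2/4$, and so $c_0\le1/5$.

The first step is $s=-F(x_0)$, and $\|s-n(x_0)\|\le c_0d/(1-c_0)$. By (5),
$$\|x_1-x_0\|\le d,\qquad\|F(x_1)\|\le\rho_1:=g(d)-Kd\,\frac{1-2c_0}{1-c_0}.$$

*Suppose $c\ge1/10$.* We have $P(d)=cd+g(d)$. Since $\varepsilon\ge1-\sigma$, we also have $\kappa\ell(1)\le\frac25(1-c)(1-\sigma/2)$. So Lemma 2 applies to $x_1$, with $t=d$, provided
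$$\tfrac16c(4-\sigma)+\tfrac38\sigma d^2\ge\tfrac25(1-\sigma/2)(1-d)^2.$$
The difference of the two sides increases with $c$, since its derivative is
$$\tfrac16(4-\sigma)\big[1-\tfrac34\sigma d-\tfrac45(1-\sigma/2)(1-d)\big]>0.$$
At $c=1/10$ the left side is at least $1/15+\sigma/20$, and the right side is at most $0.064+0.016\sigma$. So the inequality holds.

*Suppose $c\le1/10$ and (C1) holds.* Put
$$Q(t)=\rho_1+g(t)-g(d)-(1-c_0-2c)(t-d).$$
Using $1/d\le\frac53+\frac59\sigma$, we get
$$\frac{Q(1)}d\le\frac{c+c_0}d-c_0-2c-\frac89K\le\frac{c_0}3+\frac\sigma9-\frac89K.$$
Here $K\ge\frac{27}{400}\sigma(4-\sigma)\ge\sigma/5$. If $K\ge1/10$, then $c_0/3\le K/3$ and $\sigma/9\le5K/9$. If $K<1/10$, then $\sigma\le1/2$, so $\sigma/9\le K/2$, while $c_0/3\le10K/27$. In both cases $Q(1)\le0$.

Let $r\in(d,1]$ be the first zero of the strictly convex function $Q$. Suppose $\|x-x_0\|\le t$, with $t\in[d,r)$, and $\|F(x)\|\le Q(t)$. By (C1), $\|A(x)^{-1}\|\le1/(c-Q'(t))$. So the step has length at most $S=Q(t)/(c-Q'(t))<r-t$, and
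$$\|F(x^+)\|\le cS+g(t+S)-g(t)-g'(t)S=Q(t+S).$$
Induction from $x_1$ shows that the steps are summable and that the residuals tend to zero. ∎

**Remark 1.** The condition $d\le\beta$ cannot be weakened in any nonzero space. If $d>\beta$, $c=0$, and $e^*$ norms a unit vector $e$, then $F(x)=x-(d+g(e^*(x)))e$ satisfies (H) and has no zero in $\bar U(0,\alpha)$.

Theorem 3 extends to every space containing a Euclidean plane that is the range of a norm-one projection: let $F$ act as the identity on the kernel. This includes all Hilbert spaces of dimension at least two, and all complex Banach spaces regarded as real ones. So the word "real" is needed in Theorem 2(i).

The restriction on $\varepsilon$ in Theorem 2(i) is needed as well. Since $d<\beta$ strictly in Theorem 3, each of its examples survives in the $\ell^q$ norm for $q$ near $2$, with slightly larger $a,b,d$. Hence $\varepsilon_0(q)$ must tend to $0$ as $q\to2$.

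**Remark 2.** Lemmas 3 and 4 hold in every Banach space. Lemma 3 gives $\rho\le2C_0\varepsilon k$ for $k\le1/(2C_0\sqrt\varepsilon)$. Together with (6), this yields a margin $e^{-c_2/\sqrt\varepsilon}$ for small $\varepsilon$ and an absolute $c_2>0$. The geometry of $E$ is what eliminates the term $\rho^2$ and leads to (i) and (ii).

We have not computed $c_1$, $C_1$ or $\varepsilon_0(q)$. Also, Theorem 4 locates the iterates in $U(x_0,\alpha)$ rather than $\bar U(x_0,r_1)$, and it does not reproduce the error bounds of [1], which involve the function $f$ from (C2).

**Remark 3.** In Example 1 take $\Gamma=I$, $c=0$, $b=1$ and $a=0.01$. Then $\alpha=0.99504\ldots$, $\beta=0.49834\ldots$ and $\varepsilon=0.00985\ldots$. Since $(1-\varepsilon/10)\beta>0.4978>0.497$, Theorem 2(iii) gives convergence.

**Example 2.** For the function $F(x)=x^4/2400+x-3$ on $[-9.9,9.9]$ considered in [1], take $x_0=0$, $b=c=0$ and $a=0.0495$. Then $\alpha=6.356\ldots$, $\varepsilon=1$, and $0.9\beta>3.8>d=3$. Convergence follows from Theorem 2(iii) without checking (C1) or (C2).
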